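# A Short Proof of the Generalisation Bound for In-context Learning: Stability, Dependence and a Necessary Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Wang et al. bounds the in-context learning (ICL) risk of a Transformer by its training loss, a discrepancy, a stability term and a sampling term. We show that the theorem is false as printed, even for a one-layer Transformer trained by one gradient step, so no proof at its full strength exists. We then give two short proofs of corrected forms. The first uses a single martingale and allows arbitrary dependence and weights. It yields the printed inequality, constants included, under a condition that is sharp up to a constant factor for the discrepancy as defined there. The second treats independent samples and gives the optimal stability term $\beta\log(1/\delta)$. That rate was first obtained in 2026 by longer arguments. Here it follows by adding the probabilities of disjoint events, without any concentration inequality.

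## 1 Introduction

Large Transformer models can perform a new task from a few demonstrations in the prompt. A basic question about this ability is how well the training loss predicts the loss on a new prompt.

Wang et al. study this question through algorithmic stability and a discrepancy measure. Their main result, Theorem 4, concerns a $\beta$-stable algorithm with loss at most $M$ and sample weights $\mathbf q$. It asserts that, with probability at least $1-\delta$,

$$
\mathcal L(\mathcal T_S)\le \hat{\mathcal L}(\mathcal T_S)+\operatorname{disc}(\mathbf q)+\|\mathbf q\|_1\beta+2M\|\mathbf q\|_2\sqrt{2\log\tfrac4\delta}. \tag{$\star$}
$$

No independence is assumed. This paper does not prove $(\star)$ in that generality, because it is false. Our contributions are as follows.

**Generalisation Bounds:** Theorem 1 corrects $(\star)$ for arbitrary data, and Theorem 2 gives the optimal order for independent data. Corollary 1 recovers $(\star)$ itself in explicit ranges, and Corollary 2 recovers the $N^{-1/2}$ rate that Wang et al. deduce from it. The proofs use none of their lemmas and no earlier stability bound.

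**Necessity of the Correction:** Theorem 3 refutes $(\star)$ with their architecture and optimiser, under each of three readings of the discrepancy. Theorem 4 shows that the extra term in Theorem 1 has the right order.

Table 1: Proofs compared for independent data and uniform weights, with $t=\log(2/\delta)$ and constants omitted.

| | Stability term | Ingredients |
|---|---|---|
| Bousquet et al. (2020) | $\beta t\log N$ | Leave-one-out reduction, dyadic partitions, McDiarmid and Marcinkiewicz–Zygmund inequalities |
| Nguyen-Cung & Nguyen (2026a) | $\beta t$ | Leave-one-out reduction, double centring, second factorial moment of a fixed-point count, Poincaré and McDiarmid inequalities, symmetrisation with a centring defect |
| Nguyen-Cung & Nguyen (2026b) | $\beta t$ | Hoeffding decomposition, duality, a weak-type estimate, Marcinkiewicz interpolation |
| Theorem 1 (also for dependent data) | $\beta\sqrt{Nt}$ | One martingale |
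| Theorem 2 | $\beta t$ | Symmetrisation, disjoint events, Simes' inequality (proved here) |

## 2 Related Work

One line of work concerns independent data. Bousquet & Elisseeff (2002) introduced uniform stability and proved a tail bound with stability term of order $\beta\sqrt N$. Feldman & Vondrák (2019) and Bousquet et al. (2020) reduced $\sqrt N$ to logarithmic factors. Nguyen-Cung & Nguyen (2026a) removed the last logarithm and later treated Hilbert-valued sums (2026b). Matching lower bounds appear in that second paper and in Dewasurendra (2026). The rate in Theorem 2 is therefore known, and our contribution is its proof.

The closest argument is that of Nguyen-Cung & Nguyen (2026a). From it we take the passage to the cube, the use of random thresholds, and a key observation: two sign vectors at distance $k$ can both agree with the thresholds only if $k$ thresholds fall in windows of width proportional to $k$. We make two changes.

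- We use logistic thresholds. These produce the exponential moment directly and need no bound on the size of the vector field.
- We shrink the threshold events until they are disjoint, so pairs of fixed points are never counted.

The cost of shrinking is controlled by a weighted form of the inequality of Simes (1986). We prove it by the leave-one-out argument familiar from multiple testing (Benjamini & Yekutieli, 2001).

A second line concerns dependent data. Mohri & Rostamizadeh (2010) prove stability bounds under mixing. Kuznetsov & Mohri (2015) develop discrepancy bounds for non-mixing processes, and Wang et al. attribute their argument to that work. Theorem 1 uses the standard method of bounding martingale increments by coupling (Chazottes et al., 2007; see also Kontorovich & Ramanan, 2008).

## 3 Problem Setup

The training sample is $S=(Z^1,\dots,Z^N)$ and the test example is $Z^{N+1}$. Their joint law is arbitrary unless stated otherwise. An example $z=(\mathbf p,\mathbf c)$ consists of a prompt and $N_c$ response tokens. We write $\mathbf p^{j}$ for the prompt followed by the first $j$ response tokens.

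### 3.1 Transformer Architecture

The architecture matters only for the counterexamples, which use the model of Wang et al. with one layer and one head. For prompt rows $z_1^\top,\dots,z_m^\top$, its prediction is

$$
\mathcal T(\mathbf p)=\operatorname{ReLU}\Big(\sum_{j=1}^m\frac{e^{z_m^\top QKz_j}}{\sum_l e^{z_m^\top QKz_l}}\,z_j^\top VOW_1\Big)W_2 .
$$

### 3.2 Training Objective

Let $\mathcal T_S$ be the model returned by an algorithm $\mathcal G$, such as mini-batch gradient descent. Put

$$
f(S,z)=\frac1{N_c}\sum_{j=1}^{N_c}\mathbb E_{\mathcal G}\,\ell\big(\mathcal T_S(\mathbf p^{j-1}),c_j\big),
$$

which we assume measurable. For fixed nonzero $\mathbf q\in\mathbb R^N$, the two risks are

$$
\hat{\mathcal L}(\mathcal T_S)=\sum_{i=1}^N q_if(S,Z^i),\qquad \mathcal L(\mathcal T_S)=\mathbb E[f(S,Z^{N+1})\mid S].
$$

Losses are thus averaged over the algorithm's randomness, as in the stability definition of Wang et al., and probabilities refer to the data. Our counterexamples use deterministic algorithms, so they do not depend on this convention.

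## 4 Theoretical Analysis

### 4.1 Algorithmic Stability

**Assumption 1.** *We have $0\le f\le M$, where $M>0$. If $s$ and $s'$ differ in one entry, then $|f(s,z)-f(s',z)|\le\beta$ for every example $z$.*

This is all we use of the boundedness and uniform stability hypotheses behind $(\star)$. Any valid estimate of $\beta$ can be inserted below. The estimate of $\beta$ for gradient descent is a separate theorem of Wang et al., which we neither use nor reprove.

### 4.2 Discrepancy Measure

Let $\mathbb E_k$ denote expectation given $Z^1,\dots,Z^k$. Let $\mu_i$ be the conditional law of $Z^i$ given $Z^1,\dots,Z^{i-1}$.

**Definition 1** (Discrepancy). *Set $\operatorname{disc}(\mathbf q)=E_{N+1}-\sum_{i=1}^N q_iE_i$, where $E_i$ has one of three meanings:*

$$
\text{literal: }\ \mathbb E_{i-1}f(S,Z^i),\qquad
\text{ghost: }\ \mathbb E_{i-1}\!\int f(S,z)\,\mu_i(dz),\qquad
\text{frozen: }\ \int f(S,z)\,\mu_i(dz).
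$$

The literal reading is Definition 6 of Wang et al. The ghost reading uses a fresh copy of $Z^i$, as their Appendix E does. The frozen reading holds the trained model fixed while integrating, as their Appendix F does. We treat all three.

In each case $E_{N+1}=\mathcal L(\mathcal T_S)$, so the quantity to be bounded is

$$
G:=\mathcal L(\mathcal T_S)-\hat{\mathcal L}(\mathcal T_S)-\operatorname{disc}(\mathbf q)=\sum_{i=1}^N q_i\big(E_i-f(S,Z^i)\big). \tag{1}
$$

Stability limits the effect of one entry of $S$. With dependent data, however, one random event can change many entries. The next definition measures this.

**Definition 2** (Dependence coefficients). *Let $\boldsymbol\tau=(\tau_1,\dots,\tau_N)$ be constants with the following property. For almost every past $Z^1,\dots,Z^{k-1}$, and all $z,z'$ in a set of full $\mu_k$-measure, the laws of $S$ given that past and $Z^k=z$ or $Z^k=z'$ have a coupling with expected Hamming distance at most $\tau_k$.*

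This does not restrict the data, since $\tau_k=N-k+1$ always works. For independent samples one may take $\tau_k=1$.

### 4.3 Generalisation Error Analysis

Throughout, $0<\delta<1$. The first bound is proved in Appendix B.

**Theorem 1** (Arbitrary data). *Under Assumption 1, in each of the three readings, with probability at least $1-\delta$,*

$$
\mathcal L(\mathcal T_S)\le\hat{\mathcal L}(\mathcal T_S)+\operatorname{disc}(\mathbf q)+\beta\sum_{k=1}^N|q_k|\tau_k+\big(M\|\mathbf q\|_2+2\beta\|\mathbf q\|_1\|\boldsymbol\tau\|_2\big)\sqrt{\tfrac12\log\tfrac1\delta}.
$$

For independent data, the third term is the $\|\mathbf q\|_1\beta$ of $(\star)$, while $\|\boldsymbol\tau\|_2=\sqrt N$. In the frozen reading this factor $\sqrt N$ can be removed (Appendix C).

**Theorem 2** (Independent data). *Let Assumption 1 hold, and let $Z^1,\dots,Z^N$ be independent, with possibly different laws. In the frozen reading, with probability at least $1-\delta$,*

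$$
\mathcal L(\mathcal T_S)\le\hat{\mathcal L}(\mathcal T_S)+\operatorname{disc}(\mathbf q)+8\|\mathbf q\|_1\beta\log\tfrac2\delta+M\|\mathbf q\|_2\sqrt{2\log\tfrac2\delta}.
$$

Appendix D derives two consequences.

**Corollary 1** (The printed inequality). *Under Assumption 1, $(\star)$ holds with probability at least $1-\delta$ in each of the following cases.*

*a) In any reading, when $\beta\|\mathbf q\|_1\|\boldsymbol\tau\|_2\le M\|\mathbf q\|_2$. For independent data, $\beta\le M/N$ suffices.*

*b) In the frozen reading with independent data, when $\beta\|\mathbf q\|_1\sqrt{32\log(2/\delta)}\le M\|\mathbf q\|_2$. Here $\beta\le M/\sqrt{32N\log(2/\delta)}$ suffices.*

**Corollary 2** (I.i.d. scenario). *Let Assumption 1 hold, let $Z^1,\dots,Z^{N+1}$ be i.i.d., and let $q_i=1/N$. With probability at least $1-\delta$,*

$$
\mathcal L(\mathcal T_S)\le\hat{\mathcal L}(\mathcal T_S)+8\beta\log\tfrac2\delta+M\sqrt{\tfrac2N\log\tfrac2\delta}.
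$$

**Remark 1.** Corollary 2 involves no discrepancy. At fixed confidence it gives the rate $N^{-1/2}$ whenever $\beta=O(N^{-1/2})$, the regime aimed at in Corollary 3 of Wang et al. The factor $\log(2/\delta)$ on $\beta$ cannot be dropped. Indeed, for every $p\ge1$, the worst-case $L_p$ norm of the i.i.d. generalisation gap has order $\min\{M,\ \beta p+M\sqrt{p/N}\}$ (Nguyen-Cung & Nguyen, 2026b).

**Remark 2.** Nguyen-Cung & Nguyen (2026a) prove a moment inequality more general than Corollary 2. Appendix G shows that our argument also gives that inequality, with larger constants, in a few more lines. We do not recover their Hilbert-space results.

## 5 Evaluation on Explicit Instances

**A scalar instance:** Take dimension one, $N_c=1$, squared loss, the one-token prompt $1$, and labels in $\{0,\frac12\}$. Start from $V=O=W_1=1$ and $Q=K=W_2=0$. One full-batch gradient step of size one, with uniform weights, changes only $W_2$. Its new value is $2\bar c$, where $\bar c$ is the mean label. Hence $f(S,c)=(2\bar c-c)^2$, and Assumption 1 holds with $M=1$ and $\beta=2/N$.

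Let the first $N/2$ labels be $0$. Let one fair coin make the remaining labels all $0$ or all $\frac12$. In the literal and ghost readings, $E_i=\frac18$ for $i\le N/2$. With probability $\frac12$ every label is $0$, the training loss vanishes, and $G\ge\frac1{16}$. Yet $(\star)$ claims $G=O(N^{-1/2})$.

**An instance for all three readings:** Appendix E proves the following.

**Theorem 3** (Failure of the printed bound). *For each even $N\ge8$, there are a data law and a one-layer, one-head Transformer, trained by one full-batch gradient step of size one with $q_i=1/N$, such that:*

1. *inputs and parameters are bounded, and Assumption 1 holds with $M=3$ and $\beta=2/\sqrt N$;*
2. *in each reading, $G\ge1/48$ with probability at least $1/2$.*

*In particular, $(\star)$ fails at $\delta=1/4$ for every even $N\ge10^6$.*

**Remark 3.** Appendix D of Wang et al. applies Azuma's inequality to variables $B_j^i$ on the ground that they have zero conditional mean. These variables contain $\ell(\mathcal T_S,Z_j^{i+1})$, which depends on later samples through $\mathcal T_S$. They are not adapted, so Azuma's inequality does not apply.

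**Sharpness:** The last statement concerns general functions $f$ satisfying Assumption 1. It is proved in Appendix F.

**Theorem 4.** *Let $N=2mr$ with positive integers $m,r$, and let $M,\beta>0$. There is an instance of Assumption 1 with $\|\mathbf q\|_1=1$, $\|\mathbf q\|_2=\sqrt{2/N}$ and $\|\boldsymbol\tau\|_2=\sqrt{rN}$ such that, in the literal and ghost readings,*

$$
\Pr\Big(G\ge\min\big\{\tfrac M2,\ \tfrac16\beta\|\boldsymbol\tau\|_2\big\}\Big)\ge\tfrac3{32}.
$$

*For $r=1$ the data are i.i.d.*

At $\delta=1/11$, inequality $(\star)$ would give $G<\beta+6M\|\mathbf q\|_2$. Suppose that this bound is below $M/2$ and that $N\ge144$. Then Theorem 4 contradicts it as soon as $\beta\|\boldsymbol\tau\|_2\ge72M\|\mathbf q\|_2$. In these two readings, the condition in Corollary 1(a) is therefore sharp up to a constant factor.

## 6 Conclusion

The stability–discrepancy bound for ICL needs a term that records how far one sample's influence spreads through the data. With that term it follows from one martingale. For independent data and the frozen discrepancy, the optimal bound follows from symmetrisation and a family of disjoint events. We leave open whether the second argument extends to weakly dependent data.

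## References

Y. Benjamini and D. Yekutieli. The control of the false discovery rate in multiple testing under dependency. *Annals of Statistics*, 2001.

O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.

O. Bousquet, Y. Klochkov and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. *COLT*, 2020.

J.-R. Chazottes, P. Collet, C. Külske and F. Redig. Concentration inequalities for random fields via coupling. *Probability Theory and Related Fields*, 2007.

P. Dewasurendra. The sharp tail of uniform stability. arXiv:2608.24098, 2026.

V. Feldman and J. Vondrák. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. *COLT*, 2019.

L. Kontorovich and K. Ramanan. Concentration inequalities for dependent random variables via the martingale method. *Annals of Probability*, 2008.

V. Kuznetsov and M. Mohri. Learning theory and algorithms for forecasting non-stationary time series. *NeurIPS*, 2015.

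C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

M. Mohri and A. Rostamizadeh. Stability bounds for stationary φ-mixing and β-mixing processes. *JMLR*, 2010.

T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026a.

T. Nguyen-Cung and B. T. Nguyen. Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677, 2026b.

R. J. Simes. An improved Bonferroni procedure for multiple tests of significance. *Biometrika*, 1986.

Y. Wang, Y. Zhou, S. Fu, Y. Chen, Y. Jing, L. Rutkowski and D. Tao. Towards a theoretical understanding of in-context learning: Stability and non-i.i.d generalisation.

# Appendix

## A Proof Sketch

**Arbitrary data.** We group the fluctuations in (1) by the sample being revealed. The resulting increments are adapted, and stability bounds their ranges.

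**Independent data.** Symmetrisation bounds $\mathbb Ee^{\lambda G}$ by a sum over sign vectors. Up to a common factor, each term is at most the probability of an event. Stability makes these events disjoint, so their probabilities add up to at most one.

The two proofs are independent of each other.

## B Generalisation Bound for Arbitrary Data (Proof of Theorem 1)

We use the Azuma–Hoeffding inequality in the following form (McDiarmid, 1989). Suppose that $Y_k$ is a function of $Z^1,\dots,Z^k$ and that, given $Z^1,\dots,Z^{k-1}$, it lies almost surely in an interval of nonrandom length $d_k$. Then, with probability at least $1-\delta$,

$$
\sum_k(Y_k-\mathbb E_{k-1}Y_k)\le\|\mathbf d\|_2\sqrt{\tfrac12\log\tfrac1\delta}.
$$

Put $\Delta_i=E_i-f(S,Z^i)$ and $Y_k=\sum_{i\le k}q_i\mathbb E_k\Delta_i$. Since $\Delta_i=\mathbb E_{i-1}\Delta_i+\sum_{k=i}^N(\mathbb E_k-\mathbb E_{k-1})\Delta_i$, we have

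$$
G=\sum_kq_k\mathbb E_{k-1}\Delta_k+\sum_k(Y_k-\mathbb E_{k-1}Y_k). \tag{2}
$$

Fix $k$ and the past $Z^1,\dots,Z^{k-1}$. Let $\phi(z,w)$ be the expectation of $f(S,w)$ given that past and $Z^k=z$. Stability and the coupling in Definition 2 give

$$
|\phi(z,w)-\phi(z',w)|\le\beta\tau_k\quad\text{for every }w. \tag{3}
$$

*First sum.* In the literal reading, $\mathbb E_{k-1}\Delta_k=0$. In the other two it equals $\iint[\phi(z,w)-\phi(w,w)]\,\mu_k(dz)\mu_k(dw)$, whose absolute value is at most $\beta\tau_k$ by (3).

*Second sum.* Let $z=Z^k$ vary.

- The term $\mathbb E_kf(S,Z^k)$ varies by at most $M$.
- For $i<k$, the term $\mathbb E_kf(S,Z^i)=\phi(z,Z^i)$ varies by at most $\beta\tau_k$.
- For $i\le k$, the term $\mathbb E_kE_i$ is constant in the literal and ghost readings. In the frozen reading it equals $\int\phi(z,w)\mu_i(dw)$, which varies by at most $\beta\tau_k$.

We may therefore take $d_k=M|q_k|+2\beta\|\mathbf q\|_1\tau_k$. Then $\|\mathbf d\|_2\le M\|\mathbf q\|_2+2\beta\|\mathbf q\|_1\|\boldsymbol\tau\|_2$, and (2) gives the theorem. $\square$

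## C Generalisation Bound for Independent Data (Proof of Theorem 2)

Fix $b_1,\dots,b_N\ge0$ with sum $b$. Call $I\subseteq\{1,\dots,N\}$ *low* for a vector $R\in\mathbb R^N$ if $R_i\le b_i|I|$ for every $i\in I$.

### C.1 Low Sets Are Rare

**Lemma 1** (Simes' inequality). *If $R_1,\dots,R_N$ are independent and positive, with densities at most $2$, then a nonempty low set exists with probability at most $2b$.*

*Proof.* A union of low sets is low, so there is a largest low set $J$, possibly empty. Let $J_i$ be the largest low set after $R_i$ is replaced by $0$. Then $J_i\supseteq J\cup\{i\}$, and $J_i$ is independent of $R_i$.

If $i\in J$, then $R_i\le b_i|J|\le b_i|J_i|$. So $J_i$ is also low for the original vector, and $J_i=J$. Hence

$$
\mathbf 1\{J\ne\emptyset\}\le\sum_{i=1}^N\frac{\mathbf 1\{R_i\le b_i|J_i|\}}{|J_i|}.
$$

Given $J_i$, the $i$-th term has expectation at most $2b_i$. $\square$

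### C.2 Disjoint Events

**Lemma 2.** *Let $a:\{\pm1\}^N\to\mathbb R^N$, and suppose that flipping any one sign changes $a_i$ by at most $b_i$. If $b\le\frac14$, then*

$$
2^{-N}\sum_{\sigma}\exp\Big(\langle\sigma,a(\sigma)\rangle-\tfrac12\|a(\sigma)\|_2^2\Big)\le2.
$$

*Proof.* Let $\xi_1,\dots,\xi_N$ be independent with $\Pr(\xi_i>x)=H(x):=1/(1+e^{2x})$. This law is symmetric, with density $2H(1-H)\le2H$. Define

$$
R_i(\sigma)=\sigma_i\big(\xi_i+a_i(\sigma)\big).
$$

Let $A_\sigma$ be the event that $R(\sigma)$ has positive coordinates and no nonempty low set.

*The events are disjoint.* Let $\sigma$ and $\sigma'$ differ exactly on $I\ne\emptyset$. For $i\in I$,

$$
R_i(\sigma)+R_i(\sigma')=\sigma_i\big(a_i(\sigma)-a_i(\sigma')\big)\le b_i|I|.
$$

On $A_{\sigma'}$ the second summand is positive. So $I$ is low for $R(\sigma)$, and $A_\sigma$ fails.

*Their probabilities.* Fix $\sigma$ and write $y_i=\sigma_ia_i(\sigma)$. Using $\cosh y\le e^{y^2/2}$,

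$$
\Pr(R_i(\sigma)>0)=H(-y_i)=\frac{e^{y_i}}{2\cosh y_i}\ge\tfrac12e^{y_i-y_i^2/2}.
$$

Given that all the $R_i(\sigma)$ are positive, they remain independent. Their conditional densities at $x>0$ are at most $2H(x-y_i)/H(-y_i)\le2$. Lemma 1 gives

$$
\Pr(A_\sigma)\ge(1-2b)\,2^{-N}\exp\Big(\langle\sigma,a(\sigma)\rangle-\tfrac12\|a(\sigma)\|_2^2\Big).
$$

Since $\sum_\sigma\Pr(A_\sigma)\le1$ and $1-2b\ge\frac12$, the lemma follows. $\square$

### C.3 Final Bound

Draw two copies $Z^i_+,Z^i_-$ of each $Z^i$, all independent, and put $S_\sigma=(Z^i_{\sigma_i})_{i\le N}$. For $\lambda>0$ with $8\lambda\beta\|\mathbf q\|_1\le1$, set

$$
a_i(\sigma)=\lambda q_i\big(f(S_\sigma,Z^i_-)-f(S_\sigma,Z^i_+)\big).
$$

Then

$$
\langle\sigma,a(\sigma)\rangle=\lambda\sum_iq_i\big(f(S_\sigma,Z^i_{-\sigma_i})-f(S_\sigma,Z^i_{\sigma_i})\big).
$$

For fixed $\sigma$, the samples $S_\sigma$ and $S_{-\sigma}$ are independent copies of $S$. By (1), the conditional mean of the last display given $S_\sigma$ is $\lambda G(S_\sigma)$. Jensen's inequality gives $\mathbb Ee^{\lambda G}\le\mathbb Ee^{\langle\sigma,a(\sigma)\rangle}$ for every $\sigma$.

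Average over $\sigma$ and condition on all the copies. By Assumption 1, $\|a(\sigma)\|_2\le\lambda M\|\mathbf q\|_2$, and Lemma 2 applies with $b_i=2\lambda\beta|q_i|$. Therefore

$$
\mathbb Ee^{\lambda G}\le2\exp\big(\tfrac12\lambda^2M^2\|\mathbf q\|_2^2\big).
$$

Let $t=\log(2/\delta)$. By Markov's inequality, $G\le t/\lambda+\frac12\lambda M^2\|\mathbf q\|_2^2$ with probability at least $1-\delta$. Choose

$$
1/\lambda=8\beta\|\mathbf q\|_1+M\|\mathbf q\|_2/\sqrt{2t}.
$$

The bound is then at most $8\beta\|\mathbf q\|_1t+M\|\mathbf q\|_2\sqrt{2t}$. $\square$

## D Recovering the Printed Bound (Proofs of Corollaries 1 and 2)

For Corollary 1(a), let $x=\sqrt{\frac12\log(1/\delta)}$. Since $\sum_k|q_k|\tau_k\le\|\mathbf q\|_1\|\boldsymbol\tau\|_2$, Theorem 1 gives $G\le(1+3x)M\|\mathbf q\|_2$. By Cauchy–Schwarz,

$$
1+3x\le\sqrt{9+1/\log2}\,\sqrt{x^2+\log2}\le4\sqrt{x^2+\log 2}=2\sqrt{2\log(4/\delta)}.
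$$

For (b), the hypothesis says that the stability term in Theorem 2 is at most its sampling term. Hence $G\le2M\|\mathbf q\|_2\sqrt{2\log(2/\delta)}$. Both sufficient conditions on $\beta$ follow from $\|\mathbf q\|_1\le\sqrt N\|\mathbf q\|_2$.

In Corollary 2 the frozen discrepancy is zero, so Theorem 2 applies directly. $\square$

## E A Transformer Counterexample (Proof of Theorem 3)

### E.1 The Trained Model

Let $N=2n$. Work in $\mathbb R^{n+1}$ with standard basis $u=e_0,e_1,\dots,e_n$, and put $\Pi=uu^\top$. An example is indexed by a vector $x\perp u$ with $\|x\|_2\le1$. Its prompt has rows $u+x$, $-u-x$, $u$, and its single response token is $0$. The loss is squared Euclidean distance. With $\kappa=3n^{1/4}$, initialise

$$
Q=0,\qquad K=\kappa(I-\Pi),\qquad V=O=W_1=W_2=\Pi.
$$

For this $K$ and any $Q$, the attention scores are $(s,-s,0)$ with $s=\kappa u^\top Qx$. The $u$-coordinate of the attention average is

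$$
\psi(s)=\frac{e^s-e^{-s}+1}{e^s+e^{-s}+1}=1-\frac2{e^{2s}+e^s+1}.
$$

We have $\psi(0)=\frac13$, $\psi'(0)=\frac23$, $\psi(-1)<0$ and $\psi(1)>\frac45$. With $w=e^s$, also $\psi'(s)=(4w^2+2w)/(w^2+w+1)^2\in(0,1)$.

At initialisation, the attention average and the output $y$ both equal $u/3$. The ReLU coordinates other than the $0$-th sit at zero, but they affect $y_0$ only to second order, since they are multiplied by entries of $W_2$ that also vanish. The sum $\sum_{j\ge1}y_j^2$ is second order as well. The loss is therefore differentiable there, with differential $\frac23\,dy_0$. Its gradient is

- $\frac29\Pi$ in each of $V,O,W_1,W_2$;
- $0$ in $K$;
- $\frac49\kappa\,ux^\top$ in $Q$.

Let $\bar x$ be the mean of the training vectors. After one step, $V=O=W_1=W_2=\frac79\Pi$ and $Q=-\frac49\kappa\,u\bar x^\top$. Thus

$$
f(S,x)=(7/9)^8\max\{\psi(s),0\}^2,\qquad s=-4\sqrt n\,\langle\bar x,x\rangle. \tag{4}
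$$

In particular, $f=0$ when $s\le-1$, and $f\ge(7/9)^8(4/5)^2>\frac1{12}$ when $s\ge1$.

### E.2 Boundedness and Stability

Prompt rows have norm at most $\sqrt2$. The matrices $Q,K$ have norm at most $\kappa$, and the other four have norm at most $1$. Every network within these bounds has loss at most $2$, and the formula for $M$ in Eq. (7) of Wang et al. gives $2\sqrt2$. So $M=3$ covers both.

Replacing one example moves $\bar x$ by at most $1/n$, and hence moves $s$ by at most $4/\sqrt n$. By (4), it moves $f$ by at most $8(7/9)^8/\sqrt n\le2/\sqrt N$.

### E.3 The Data

Let $\epsilon_1,\dots,\epsilon_n,\omega$ be independent fair signs, and let $v=n^{-1/2}\sum_{i=1}^n\epsilon_ie_i$. Take

$$
x_i=\epsilon_ie_i\quad(i\le n),\qquad x_i=\omega v\quad(n<i\le N),\qquad x_{N+1}=0.
$$

Then $s=-2(1+\omega\sqrt n)\langle v,x\rangle$ in (4). Since $n\ge4$,

$$
f(S,\omega\epsilon_ie_i)=0,\qquad f(S,-\omega\epsilon_ie_i)\ge\tfrac1{12},\qquad f(S,\omega v)=0.
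$$

For $i\le n$, we have $E_i\ge\frac1{24}$ in each reading.

- *Literal.* Given the past, $\omega=-1$ has probability $\frac12$, and on that event $f(S,x_i)\ge\frac1{12}$.
- *Frozen.* The law $\mu_i$ is uniform on $\pm e_i$, and one of these two points has loss at least $\frac1{12}$.
- *Ghost.* This value is a conditional expectation of the frozen one.

The remaining $E_i$ are nonnegative. On the event $\omega=1$ every training loss is zero, so (1) gives $G\ge\frac1{48}$.

At $\delta=\frac14$, inequality $(\star)$ asserts that $G\le(2+6\sqrt{2\log16})/\sqrt N<17/\sqrt N$ with probability at least $\frac34$. For $N\ge10^6$ this bound is below $\frac1{48}$, a contradiction. $\square$

**Remark 4.** Replacing $\beta$ by the expression in Eq. (3) of Wang et al. does not restore $(\star)$. For one full-batch step with $\alpha=1$, that expression is $ML_\ell^{2/(1+\gamma)}/\gamma$. In this example their Eqs. (8)–(9) give a Lipschitz constant $L_\ell$ polynomial in $N$ and a smoothness constant $\gamma\gtrsim N^2$. So the expression also tends to zero.

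## F Sharpness (Proof of Theorem 4)

Draw $2m$ independent fair signs and repeat each $r$ times in succession to form $S$. We may take $\tau_k=r$ at the start of each block and $\tau_k=0$ elsewhere. Thus $\|\boldsymbol\tau\|_2=r\sqrt{2m}=\sqrt{rN}$.

Let $q_i=2/N$ for $i\le N/2$ and $q_i=0$ otherwise. Writing $\operatorname{clip}$ for projection onto $[-M/2,M/2]$, put

$$
f(S,z)=\frac M2-\operatorname{clip}\Big(\frac\beta2\sum_{k>N/2}Z^k\Big).
$$

Assumption 1 holds. By independence of the two halves and symmetry, $E_i=M/2$ for $i\le N/2$ in the literal and ghost readings. Hence $G=\operatorname{clip}(\beta r\Sigma/2)$, where $\Sigma$ is a sum of $m$ independent signs.

Since $\mathbb E\Sigma^2=m$ and $\mathbb E\Sigma^4\le3m^2$, the Paley–Zygmund inequality gives $\Pr(\Sigma^2\ge m/4)\ge\frac3{16}$. By symmetry, $\Pr(\Sigma\ge\sqrt m/2)\ge\frac3{32}$. On that event, $\beta r\Sigma/2\ge\beta\|\boldsymbol\tau\|_2/(4\sqrt2)\ge\beta\|\boldsymbol\tau\|_2/6$. $\square$

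## G The General Moment Inequality (Remark 2)

Nothing above depends on this section. Let $S$ have independent entries, and let $g_1,\dots,g_N$ be functions of $S$. Assume that $\mathbb E[g_i\mid(Z^j)_{j\ne i}]=0$, that $|\mathbb E[g_i\mid Z^i]|\le M$, and that changing any entry $j\ne i$ changes $g_i$ by at most $\beta$. We show that $F=\sum_ig_i(S)$ satisfies

$$
\|F\|_{L_p}\le32pN\beta+6M\sqrt{pN}\qquad(p\ge2).
$$

Write $g_i(s;z)$ for the value of $g_i$ after entry $i$ of $s$ is replaced by $z$. Let $X_i=g_i(S)-g_i(S;\tilde Z^i)$, where $(\tilde Z^i)_i$ is an independent copy of $S$. Then $F=\mathbb E[\sum_iX_i\mid S]$.

For $16|\lambda|N\beta\le1$, apply Lemma 2 as in Appendix C.3, with $a_i(\sigma)=2\lambda\big(g_i(S_\sigma;Z^i_+)-g_i(S_\sigma;Z^i_-)\big)$ and $b_i=4|\lambda|\beta$. The vector $(\sigma_ia_i(\sigma))_i$ has the law of $(2\lambda X_i)_i$, so

$$
\mathbb E\exp\Big(2\lambda\sum_iX_i-2\lambda^2\sum_iX_i^2\Big)\le2.
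$$

By the Jensen and Cauchy–Schwarz inequalities,

$$
(\mathbb Ee^{\lambda F})^2\le2\,\mathbb Ee^{2\lambda^2\sum_iX_i^2}\le2\max_i\mathbb Ee^{2\lambda^2NX_i^2}.
$$

Condition on $(Z^i,\tilde Z^i)$. The mean of $X_i$ is then at most $2M$ in absolute value. Its centred part $Y$ has bounded differences $2\beta$, so $\mathbb Ee^{sY}\le e^{s^2N\beta^2/2}$ for all real $s$ (McDiarmid, 1989). Integrating over a centred Gaussian $s$ of variance $8\lambda^2N$ gives

$$
\mathbb Ee^{4\lambda^2NY^2}\le(1-8\lambda^2N^2\beta^2)^{-1/2}\le2.
$$

Since $X_i^2\le8M^2+2Y^2$, we obtain $\mathbb Ee^{\lambda F}\le2e^{8\lambda^2NM^2}$.

Finally, use $|F|^p\le\big(p/(e\lambda)\big)^p(e^{\lambda F}+e^{-\lambda F})$ with $1/\lambda=16N\beta+M\sqrt{8N/p}$. This gives $\|F\|_{L_p}\le4^{1/p}p/\lambda\le2p/\lambda$, which implies the stated bound. $\square$
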